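# The Fisher Gap in a Deep Sigmoid Network

Claude

*Autonomous unpublished manuscript*

## Unit-Wise Saturation Laws at Random Weights

## Abstract

A sigmoid neuron with large gain $r$ and Gaussian input has one Fisher eigenvalue of order $r^{-3}$, and the others are of order $r^{-1}$. We determine what becomes of this law in a deep network. The activation is the centered logistic function, the number $L$ of hidden layers and the gain are fixed, and all widths tend to infinity. The population Fisher matrix $F$ includes every weight and bias. It is evaluated at Gaussian hidden weights, zero biases and a random-sign readout.

Suppose the widths, including the input dimension, are polynomially related, and the input has iid symmetric sub-Gaussian coordinates. Then at every gain, with high probability,

$$\lambda_{\min}(F)\ge c_r/K,$$

where $K$ is the largest hidden width. This order is optimal.

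Our remaining results assume Gaussian input and widths comparable to $k$. The bound $k^{-1-o(1)}$ holds after a Gaussian perturbation, of any fixed size, of arbitrary hidden weight matrices with bounded operator norm. At Gaussian weights with $r\ge1$, let $H$ be the Fisher matrix for observing the whole last hidden layer. We exhibit a matrix $D$, with one radial–tangential block per neuron, such that

$$(1-Cr^{-1/2})D\preceq H\preceq(1+Cr^{-1/2})D,\qquad F\succeq(1-Cr^{-1/2})(D\oplus0).$$

For $L\ge2$, no unit-wise block-diagonal matrix approximates $H$ to a smaller order. The unit-wise approximation of Amari, Karakida and Oizumi therefore becomes spectrally exact under saturation, but not through width alone. For large $r$, the condition number of $H$ has order $r^{L+1}$, and

$$k_L\,\lambda_{\min}(F)=\frac{2(\pi^2-6)}{9\sqrt{2\pi}}\;r^{-3}\bigl(1+O(r^{-1/2})\bigr),$$

where $k_L$ is the last hidden width. This is the one-neuron constant, at every fixed depth.

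**Keywords.** deep network; sigmoid; Fisher information; spectral gap; Löwner order; unit-wise natural gradient; saturation.

## 1 Question, answer, and scope

Let $\sigma$ be the logistic function and put $\phi=2\sigma-1$. For a gain $r>0$ and $Z\sim N(0,1)$, write

$$s(t)=\phi(rt),\qquad p(t)=\phi'(rt),\qquad \alpha=\mathbb E\,p(Z)^2,\qquad \beta=\mathbb E[Z^2p(Z)^2].$$

One neuron with standard Gaussian input has Fisher matrix $\alpha(I-uu^\top)+\beta uu^\top$, where $u$ is its direction [2]. The constants of Eriksson [1, Theorem 4.1 and Lemma 7.1] give

$$\alpha=\frac{2+O(r^{-2})}{3\sqrt{2\pi}\,r},\qquad \beta=\frac{2(\pi^2-6)+O(r^{-2})}{9\sqrt{2\pi}\,r^3}. \tag{1}$$

That paper makes no claim about networks.

In a network, a change in one neuron may be imitated by other neurons in the same layer or in other layers. At width $k$ there are order $k^2$ parameters available for such cancellation. Amari, Karakida and Oizumi [2] showed that the entries coupling different units of a random network are small. Entrywise smallness does not control the least eigenvalue or the inverse of a matrix this large. We ask whether every parameter direction remains visible, and whether the one-neuron law still measures its visibility.

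At fixed depth, zero biases and large width, we prove:

1. an optimal lower bound on the entire Fisher matrix at Gaussian weights, for every gain and all polynomially related widths (Theorem 4.1);
2. a nearly optimal bound for Gaussian perturbations of arbitrary hidden weights with bounded operator norm (Theorem 4.2);
3. a Löwner comparison with an explicit unit-wise matrix, whose error order $r^{-1/2}$ is sharp for $L\ge2$ (Theorem 6.1 and Proposition 6.2);
4. at large gain, the orders of all eigenvalues of $H$, the leading constant of $\lambda_{\min}(F)$, and a unit-wise law for the inverse (Corollaries 7.1 and 7.2); and
5. relative convergence of the empirical Fisher matrix for sample sizes within essentially one logarithm of the parameter count (Corollary 7.3).

Items 2–5 assume Gaussian input and comparable widths. All results concern infinitesimal perturbations of the parameters. In the saturation statements, width tends to infinity first.

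The proofs rest on one observation. Every perturbation arriving at a neuron lies in a function space of polynomial dimension that does not depend on that neuron's weights. A function of its pre-activation with enough vanishing Gaussian moments is almost orthogonal to this whole space. We construct such functions to isolate one neuron at a time.

## 2 One network, two sensitivity matrices

Fix $L\ge1$, $A\ge2$ and $r>0$. The widths are $k_0=d,k_1,\dots,k_L$, and $k=\min_{0\le l\le L}k_l\to\infty$. They are *polynomially related* if all $k_l\le k^A$, and *comparable* if all $k_l\le Ak$. Put $k_{L+1}=1$. The input $x\in\mathbb R^d$ has iid coordinates from a fixed symmetric sub-Gaussian law of variance one. The network is

$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\phi(z^l),\qquad f=z^{L+1}.$$

Let $q=\mathbb E s(Z)^2$, $q_0=1$, and $q_l=q$ for $l\ge1$. Except in Theorem 4.2, we evaluate at the following point.

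- All biases are zero.
- For $l\le L$, row $j$ of $W^l$ is $w_j^l=rg_j^l/\sqrt{q_{l-1}k_{l-1}}$, with independent standard Gaussian vectors $g_j^l$.
- The readout $W^{L+1}=a^\top$ has independent uniform entries $\pm k_L^{-1/2}$.

Thus

$$z_j^l=rt_j^l,\qquad t_j^l=g_j^l\cdot y^{l-1},\qquad y^l=h^l/\sqrt{q_lk_l}.$$

We write $\langle X\rangle$ for the average over $x$, and $\|X\|^2=\langle|X|^2\rangle$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. Every $h^l$ is odd in $x$, so $\langle h^l\rangle=0$.

Let $\theta\in\mathbb R^P$ collect all weights and biases. Those in layers $1,\dots,L$ are the $P_h$ *hidden* parameters. If $J$ is the Jacobian of $h^L$ in the hidden parameters, define

$$F=\langle\nabla_\theta f\,\nabla_\theta f^\top\rangle,\qquad H=k_L^{-1}\langle J^\top J\rangle.$$

These are the Fisher matrices for observing $f$, respectively $h^L/\sqrt{k_L}$, in standard Gaussian noise. They are also the squared-loss Hessians at a teacher.

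A perturbation $\dot\theta$ propagates by

$$U^l=\dot W^lh^{l-1}+\dot b^l,\qquad \dot z^l=U^l+W^lY^{l-1},\qquad Y_j^l=\phi'(z_j^l)\dot z_j^l,\qquad Y^0=0. \tag{2}$$

The quadratic forms of $F$ and $H$ are $\|\dot f\|^2=\|\dot z^{L+1}\|^2$ and $\|Y^L\|^2/k_L$.

Constants $c,C$ depend only on $L,A$, while $c_r,C_r$ may also depend on $r$. Error terms in $k$ may depend on all fixed data. "With high probability" means with probability tending to one as $k\to\infty$.

Standard Gaussian estimates [15] give, with high probability and for all $l\le L$,

$$\|W^l\|_{\rm op}^2\le\frac{Cr^2}{q}\Bigl(1+\frac{k_l}{k_{l-1}}\Bigr),\qquad \min_j\sum_i(w_{ij}^l)^2\ge\frac{r^2k_l}{2k_{l-1}},\qquad \max_{i,j}|w_{ij}^l|\le\frac{\log k}{\sqrt k}. \tag{3}$$

Also $|g_j^l|^2=(1+o(1))k_{l-1}$ uniformly in $j$. We use these events without further mention.

## 3 Isolating a neuron

Call a function $\omega$ *$N$-null* if $\mathbb E[\omega(Z)Z^n]=0$ for $0\le n<N$.

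**Lemma 3.1 (nearly independent Gaussian pairs).** *Let $\omega,\tilde\omega$ be measurable and bounded in absolute value by $1+t^2$. Let $(t,t')$ be centered Gaussian with covariance $I_2+\Delta$, where $\rho=\max|\Delta_{ij}|\le1/4$. Then $\mathbb E[\omega(t)\tilde\omega(t')]$ is Lipschitz in $\Delta$ with an absolute constant. If both functions are $N$-null, its absolute value is at most $C_N\rho^N$.*

*Proof.* Differentiating the Gaussian density shows that the expectation is smooth in $\Delta$, with derivatives of each order bounded independently of $\omega,\tilde\omega$. By the heat equation, its derivative $\partial_{11}^a\partial_{22}^b\partial_{12}^n$ at zero is

$$2^{-a-b}\,\mathbb E[\omega(Z)\mathrm{He}_{2a+n}(Z)]\;\mathbb E[\tilde\omega(Z)\mathrm{He}_{2b+n}(Z)],$$

where $\mathrm{He}_m$ is the Hermite polynomial of degree $m$. If $a+b+n<N$, one of the two degrees is below $N$, so the derivative vanishes. Apply Taylor's theorem. $\square$

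**Lemma 3.2 (features remain incoherent).** *Let $x,x'$ be independent inputs. Outside an event of joint probability $e^{-k^{1/6}}$ in the inputs and weights, the Gram matrix of $y^l(x),y^l(x')$ is $I_2+O(k^{-2/5})$ for every $l\le L$.*

*Proof.* For $l=0$ this is Bernstein's inequality. Given the inputs and the layers below $l$, each Gram entry at layer $l$ is an average of $k_l$ bounded iid variables. By Lemma 3.1 and induction, the means form the matrix $I_2+O(k^{-2/5})$, because $\mathbb Es(Z)=0$ and $\mathbb Es(Z)^2=q$. By Hoeffding's inequality, a further deviation of $k^{-2/5}$ has probability at most $2e^{-c_rk^{1/5}}$. $\square$

**Lemma 3.3 (decoupling).** *Fix $B,M>0$ and $N>10B+5M$. Consider a list, specified in advance, of at most $k^B$ quadruples $(l,j,\omega,G)$ with these properties:*

- *the random functions $\omega(x,t)$ and $G(x)$ do not depend on $g_j^l$;*
- *$|\omega|\le k^B$, and $\omega(x,\cdot)$ is $N$-null for each $x$;*
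- *$\mathbb E\langle G^4\rangle\le k^B$.*

*With high probability, $|\langle\omega(x,t_j^l)G\rangle|\le k^{-M}$ for every member of the list.*

*Proof.* Write the square of the average as an integral over $x,x'$, and integrate over $g_j^l$ first. The pair $t_j^l(x),t_j^l(x')$ is then Gaussian, and its covariance is the Gram matrix in Lemma 3.2. Apply Lemma 3.1 on the good event and Cauchy–Schwarz on its complement. This gives

$$\mathbb E\langle\omega(x,t_j^l)G\rangle^2=O(k^{3B-2N/5}).$$

By Chebyshev's inequality, the total failure probability is $O(k^{4B+2M-2N/5})$. $\square$

The conclusion passes to linear combinations, even when their coefficients depend on all the weights. This is what makes it uniform in $\dot\theta$. Define

$$\mathcal G_l=\{1\}\cup\{h_a^{l-1}\}_a\cup\{\partial_\vartheta h_a^{l-1}\}_{a,\vartheta},$$

where $\vartheta$ ranges over the parameters below layer $l$. This family does not depend on $W^l$. Its span contains $t_j^l$ and, by (2), every $\dot z_j^l$.

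In our applications, $G$ is a product of at most two members of these families and of factors bounded by $k$. Each member is bounded by a fixed polynomial in $k$, $|x|$ and the weight norms. The lists have polynomial length. For $|\dot\theta|\le1$, each linear combination that occurs has polynomially bounded total coefficient mass, by (3).

One exponent $B=B(L,A)$ covers all of these bounds. It does not depend on $r$ or $N$, which affect only constant factors. We fix $M=B+A+2$ and a corresponding $N=N(L,A)$, and say *null* for $N$-null. The combinations in question are then $O(k^{-A-2})$, uniformly in $|\dot\theta|\le1$. We call such errors *negligible*.

By Markov's inequality, the fourth moments in $x$ of all members of $\mathcal G_l$ are also polynomially bounded with high probability. Hence sets of inputs with sufficiently small polynomial probability contribute negligibly, by Cauchy–Schwarz.

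**Lemma 3.4 (filters).**

*(a) Let $\tau$ range over a compact subset of $(0,\infty)$, let $m\in\mathbb R$, and put $z=m+\tau t$. There are functions $\psi_0(t),\psi_1(t)$, measurable also in $(m,\tau)$ and bounded by $C'e^{2|m|}$, such that*

$$\psi_0,\quad \psi_0\phi(z)-1,\quad \psi_0\phi'(z),\qquad \psi_1,\quad\psi_1\phi(z),\quad\psi_1\phi'(z)-1$$

*are all null. The constant $C'$ depends only on $N$ and the compact set.*

*(b) For $r\ge1$ there are functions satisfying*

$$|\psi|\le C,\qquad |\ell_0|+|\ell_2|\le C/r,\qquad |\ell_1|\le C/r^2,$$

*such that the following are null:*

$$\psi,\quad\psi s-1,\quad p-\ell_0,\quad(p-\ell_0)s,\quad tp-\ell_1,\quad(tp-\ell_1)s,\quad p^2-\ell_2.$$

*Proof.* Suppose finitely many bounded functions on a compact set have an invertible Gram matrix under Gaussian measure. Then any prescribed inner products with them are attained by a linear combination of them, supported on that set.

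(a) By symmetry assume $m\ge0$. Put $\zeta=e^{-m}$ and $v(t)=1/(\zeta+e^{\tau t})$. Then

$$\phi(z)=1-2\zeta v,\qquad \phi'(z)=2\zeta v-2\zeta^2v^2.$$

The functions $t^nv^i$, for $n<N$ and $i=0,1,2$, are independent on $[-2,2]$ for every $\zeta\in[0,1]$. Indeed, a relation extends analytically to $\mathbb R$, and $v\sim e^{-\tau t}$ at $+\infty$ forces its three polynomial coefficients to vanish in turn. By compactness, the inverse Gram matrix is uniformly bounded. The stated conditions prescribe inner products of size $O(\zeta^{-2})$ with these functions.

(b) On $1\le|t|\le2$, the functions $t^n$ and $t^ns(t)$, for $n<N$, are independent for every $r\in[1,\infty]$. For finite $r$, continue a relation analytically and let $t\to\pm\infty$. For $r=\infty$, where $s=\operatorname{sign}$, consider the two intervals separately. The inverse Gram matrix is therefore bounded uniformly in $r$. The prescribed inner products are $O(1)$ for $\psi$, $O(1/r)$ for $\ell_0$ and $\ell_2$, and $O(1/r^2)$ for $\ell_1$, since $p(t)\le2e^{-r|t|}$. $\square$

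## 4 A Fisher gap at every depth

**Theorem 4.1 (optimal gap).** *In the model of Section 2, let $r>0$ and let the widths be polynomially related. Put $K=\max_{1\le l\le L}k_l$. With high probability,*

$$\lambda_{\min}(F)\ge c_r/K.$$

*Conversely, $\mathbb E\lambda_{\min}(F)\le C_r/K$.*

*Proof.* Let $|\dot\theta|=1$. Take the filters of Lemma 3.4(a) with $m=0$ and $\tau=r$, and let $\Psi\ge1$ bound them.

Fix $1\le l\le L$ and a unit $i$ in layer $l+1$. Let $j$ index layer $l$, and suppress layer superscripts. By (2),

$$X:=\dot z_i^{l+1}=\dot b_i+\sum_j\bigl[\dot w_{ij}\phi(z_j)+w_{ij}\phi'(z_j)\dot z_j\bigr].$$

Define

$$T=\sum_j\bigl[\dot w_{ij}\psi_0(t_j)+w_{ij}\psi_1(t_j)\dot z_j\bigr],\qquad S=\sum_j\bigl[\dot w_{ij}^2+w_{ij}^2\|\dot z_j\|^2\bigr].$$

Expand every $\dot z_j$ in $\mathcal G_l$ and apply Lemma 3.3. Since $\psi_0$ and $\psi_1$ are null, the $j$th summand of $T$ pairs negligibly with constants and with all summands of $X$ or $T$ having another index. The other four conditions in Lemma 3.4(a) evaluate the pairings with equal indices. Up to negligible errors,

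$$\langle XT\rangle=S,\qquad \|T\|^2\le2\Psi^2S.$$

Use $\|X\|^2\ge2u\langle XT\rangle-u^2\|T\|^2$ with $u=1/(2\Psi^2)$. It gives $\|X\|^2\ge S/(2\Psi^2)-O(k^{-A-2})$.

Put $R_l=\|\dot z^l\|^2/k_l$ and average over $i$. The column bound in (3), or $a_j^2=1/k_L$ when $l=L$, yields

$$R_{l+1}\ge c_r\Psi^{-2}\Bigl(\frac{|\dot W^{l+1}|^2}{k_{l+1}}+R_l\Bigr)-O(k^{-A-2}). \tag{4}$$

At the bottom, $k_1R_1=|\dot W^1|^2+|\dot b^1|^2$.

For the remaining biases, averaging (2) gives $\dot b^{l+1}=\langle\dot z^{l+1}\rangle-W^{l+1}\langle Y^l\rangle$. By (3) and $|a|=1$,

$$|\dot b^{l+1}|^2\le2k_{l+1}R_{l+1}+2\|W^{l+1}\|_{\rm op}^2k_lR_l\le C_rK(R_l+R_{l+1}).$$

Iterate (4) downward from $R_{L+1}=\|\dot f\|^2$ and sum over the layers. We obtain

$$1\le C_rK\Psi^{2L}\bigl(\|\dot f\|^2+O(k^{-A-2})\bigr). \tag{5}$$

Since $\Psi\le C_r$ and $K\le k^A$, the lower bound follows.

For the converse, perturb one bias in a widest hidden layer $l$, so that $\|Y^l\|\le1$. For $l\le m<L$, independence of $W^{m+1}$ and $Y^m$ gives

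$$\mathbb E\|Y^{m+1}\|^2\le\frac{r^2k_{m+1}}{qk_m}\,\mathbb E\|Y^m\|^2.$$

Therefore $\mathbb E\|\dot f\|^2=\mathbb E\|Y^L\|^2/k_L\le C_r/K$. $\square$

The theorem allows any hidden layer to be polynomially wider than its input. It also allows Rademacher inputs.

### 4.1 The gap near arbitrary weights

**Theorem 4.2 (smoothed gap).** *Let the input be Gaussian and the widths comparable. Fix $R,\eta>0$. For $l\le L$, let $\bar W^l$ be any deterministic matrices with $\|\bar W^l\|_{\rm op}\le R$. Evaluate $F$ at*

$$w_j^l=\bar w_j^l+\eta\,g_j^l/\sqrt{k_{l-1}},$$

*with zero biases and the readout of Section 2. With high probability,*

$$\lambda_{\min}(F)\ge k^{-1}\exp\bigl(-C\sqrt{\log k}\bigr),\qquad C=C(L,A,R,\eta).$$

*Proof.* In this proof, constants may depend on $R$ and $\eta$. Outside probability $e^{-ck}$, all $W^l$ have bounded operator norm and all their columns have norm at least $c$, for $l\le L$. The column bound follows from the centered case by Anderson's inequality. Each $h^l$ is then odd and $C$-Lipschitz.

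Redefine $y^l=h^l/\|h^l\|$ and keep $t_j^l=g_j^l\cdot y^{l-1}$. Now

$$z_j^l=m_j^l(x)+\tau_lt_j^l,\qquad m_j^l=\bar w_j^l\cdot h^{l-1},\qquad \tau_l=\eta\|h^{l-1}\|/\sqrt{k_{l-1}}.$$

We claim that $\|h^l\|^2\ge ck$ outside probability $e^{-ck}$. This is clear for $l=0$. Given the lower layers, the variables $\|h_j^l\|^2\in[0,1]$ are independent. By Anderson's inequality, each has mean at least $\langle\mathbb E_Z\phi(\tau_l|y^{l-1}|Z)^2\rangle$. This is at least $c$, by induction and concentration of $|h^{l-1}|$. Hoeffding's inequality proves the claim. In particular, $\tau_l\in[c,\eta]$.

Apply Gaussian concentration to $|h^l(x)|$ and, given $x'$, to the centered function $h^l(x)\cdot h^l(x')$. This proves the conclusion of Lemma 3.2, so Lemma 3.3 remains valid. Concentration also gives $\Pr_x\{|m_j^l|>m_0\}\le2e^{-cm_0^2}$.

Choose $m_0=C\sqrt{\log k}$ so that these sets contribute negligibly. At each $x$ with $|m_j^l(x)|\le m_0$, use the filters of Lemma 3.4(a) for $(m_j^l(x),\tau_l)$. Set the filters to zero elsewhere, and also if $\tau_l\notin[c,\eta]$.

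These filters do not depend on $g_j^l$, and they are bounded by $\Psi=Ce^{2m_0}$. They satisfy the six null conditions with $1$ replaced by $\mathbf 1\{|m_j^l|\le m_0\}$. The proof of (5) therefore applies and gives the result. $\square$

## 5 The one-neuron law on hidden features

From now on, the input is Gaussian, the widths are comparable, the weights are those of Section 2, and $r\ge1$. By (3), each $h^l$ is $C_r$-Lipschitz. Put

$$\Sigma^l=\langle h^l(h^l)^\top\rangle,\qquad \chi=r^2\alpha/q.$$

Uniformly for $r\ge1$, we have $\alpha\asymp r^{-1}$, $\beta\asymp r^{-3}$, $\chi\asymp r$ and $q\asymp1$. Moreover, $q=1-O(1/r)$.

**Lemma 5.1 (feature covariance).** *With high probability, $cI\preceq\Sigma^l\preceq CI$ for all $l\le L$.*

*Proof.* We have $\Sigma^0=I$. For $l\ge1$ and a unit vector $u$, test $u\cdot h^l$ against $\sum_ju_j\psi(t_j^l)$, with $\psi$ from Lemma 3.4(b). By Lemma 3.3, the pairing is $1+o(1)$ and the test has norm at most $C$. This proves the lower bound.

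Write $s(t)=\mu t+\omega(t)$, where $\mu=\mathbb E[Zs(Z)]\in[0,1]$. The function $\omega$ is odd and $3$-null. By (3) and induction, the Gram matrix of the $t_j^l$ has norm at most $C$. The Gram matrix of the $\omega(t_j^l)$ therefore has bounded diagonal. For $j\ne j'$, integrating over both rows and using Lemmas 3.1 and 3.2 gives

$$\mathbb E\langle\omega(t_j^l)\omega(t_{j'}^l)\rangle^2=O(k^{-12/5}).$$

Thus the off-diagonal part of that Gram matrix tends to zero in Frobenius norm, in probability. $\square$

For unit $j$ in layer $l$, put $\tilde h=(h^{l-1},1)$ and $\tilde\Sigma=\Sigma^{l-1}\oplus1$. Let $e$ be the unit vector in the direction $\tilde\Sigma^{1/2}(w_j^l,0)$, and define

$$\Lambda_j^l=\tilde\Sigma^{1/2}\bigl[\alpha(I-ee^\top)+\beta ee^\top\bigr]\tilde\Sigma^{1/2}. \tag{6}$$

This is the Fisher matrix, including the bias, of one neuron with effective gain $r$ and Gaussian input of covariance $\Sigma^{l-1}$.

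**Proposition 5.2 (each unit sees a Gaussian).** *With high probability, uniformly in $l\le L$ and $j$,*

$$\|t_j^l\|=1+o(1),\qquad \bigl\|\langle p(t_j^l)^2\tilde h\tilde h^\top\rangle-\Lambda_j^l\bigr\|_{\rm op}=o(1).$$

*Proof.* Drop the index $l-1$ from $h$, $y$ and $\Sigma$. For a vector $g$, put $t=g\cdot y$ and $\xi=\langle th\rangle$, and define

$$\Phi(g)=|\langle t^2\rangle-1|+|\langle p(t)^2\rangle-\alpha|+\bigl\|\langle p(t)^2hh^\top\rangle-\alpha\Sigma-(\beta-\alpha)\xi\xi^\top\bigr\|_{\rm op}.$$

The weight–bias cross term vanishes by parity. It therefore suffices to prove $\max_j\Phi(g_j^l)\to0$ in probability.

First take one Gaussian vector $g$. The first two terms tend to zero in mean square by Lemmas 3.1 and 3.2. For the third, write

$$p(t)^2=\alpha+\tfrac12(\beta-\alpha)(t^2-1)+\omega(t),$$

where $\omega$ is even and $4$-null. The same lemmas give

$$\mathbb E|\langle\omega(t)hh^\top\rangle|^2=\mathbb E\bigl[\omega(t(x))\omega(t(x'))\,(h(x)\cdot h(x'))^2\bigr]=O(k^{2-12/5}).$$

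To treat the quadratic term, let $\mathcal K$ be the fourth cumulant tensor of $h$. It acts on symmetric matrices by

$$\mathcal K(V)=\langle(h^\top Vh)hh^\top\rangle-\operatorname{tr}(V\Sigma)\Sigma-2\Sigma V\Sigma.$$

The Gaussian Poincaré inequality [16] gives $\operatorname{Var}_x(h^\top Vh)\le C_r|V|^2$. Hence $|\mathcal K(V)|\le C_r|V|$. Write $\mathcal K(u,v)=\mathcal K(\frac12(uv^\top+vu^\top))$. Then

$$\langle t^2hh^\top\rangle=\langle t^2\rangle\Sigma+2\xi\xi^\top+\frac{\mathcal K(g,g)}{q_{l-1}k_{l-1}}.$$

The mean of $\mathcal K(g,g)$ over $g$ is $\mathcal K(I)$, whose norm is $O(\sqrt k)$. If $g'$ is an independent copy of $g$, then $\mathcal K(g,g)-\mathcal K(g',g')$ has the law of $2\mathcal K(g,g')$.

Let $(\mathbf e_a)$ be the coordinate basis. Full symmetry of the cumulant gives, for every unit vector $u$,

$$\sum_a|\mathcal K(\mathbf e_a,g')u|^2=|\mathcal K(u,g')|^2\le C_r|g'|^2.$$

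For symmetric $m\times m$ matrices $V_a$, the Gaussian series inequality [17, Theorem 4.1.1] states that

$$\mathbb E\Bigl\|\sum_ag_aV_a\Bigr\|_{\rm op}\le\sqrt{2\log(2m)}\,\Bigl\|\sum_aV_a^2\Bigr\|_{\rm op}^{1/2}.$$

Apply it conditionally on $g'$ and use Jensen's inequality. We get $\mathbb E_g\|\mathcal K(g,g)\|_{\rm op}=O(\sqrt{k\log k})$. Thus $\Phi(g)\to0$ in probability.

Consequently there is $\delta_k\to0$ such that, with high probability over the lower layers, the set $\{\Phi\le\delta_k\}$ has Gaussian measure at least $1/2$. By Gaussian isoperimetry, all the $g_j^l$ then lie within distance $\log k$ of this set, with high probability.

Gaussian concentration gives $\langle(u\cdot h)^4\rangle\le C_r|u|^4$. By Hölder's inequality, $\Phi$ is therefore $O(k^{-1/2})$-Lipschitz on any ball $|g|\le C\sqrt k$. This proves uniformity in $j$. $\square$

## 6 The unit-wise saturation law

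Define a block-diagonal matrix on the hidden parameters by

$$D=\bigoplus_{l=1}^L\bigoplus_{j=1}^{k_l}\frac{\chi^{L-l}}{k_l}\,\Lambda_j^l. \tag{7}$$

By Lemma 5.1, $D\succeq(c_r/k)I$.

**Theorem 6.1 (unit-wise law in Löwner order).** *In the model of Section 2, assume Gaussian input and comparable widths. There is $C=C(L,A)$ such that, for every fixed $r\ge1$ and $\varepsilon=Cr^{-1/2}$, with high probability*

$$(1-\varepsilon)D\preceq H\preceq(1+\varepsilon)D \tag{8}$$

*and*

$$F\succeq(1-\varepsilon)(D\oplus0). \tag{9}$$

*The zero block corresponds to the readout parameters.*

*Proof.* Let $|\dot\theta|\le1$. All estimates below are uniform in $\dot\theta$. In layer $l$, decompose $U_j^l=\lambda_jt_j+V_j$ with $\langle t_jV_j\rangle=0$. Set

$$S_l=\frac1{k_l}\sum_j\bigl(\alpha\|V_j\|^2+\beta\|\lambda_jt_j\|^2\bigr),\qquad D_l=S_l+\chi D_{l-1},\qquad Q_l=\frac{\|Y^l\|^2}{k_l},$$

with $D_0=Q_0=0$. Then $D_L$ and $Q_L$ are the quadratic forms of $D$ and $H$. We prove by induction that

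$$\bigl|\sqrt{Q_l}-\sqrt{D_l}\bigr|\le Cr^{-1/2}\sqrt{D_l}+o(k^{-1/2}). \tag{10}$$

For $l=1$, this follows from Proposition 5.2.

*Step 1: removing low moments.* Assume (10) through layer $l$. Put

$$G_j=\dot z_j^l-\lambda_jt_j=V_j+(W^lY^{l-1})_j,$$

which lies in the span of $\mathcal G_l$. With the filters of Lemma 3.4(b), split $Y_j^l=Y_j^\sharp+Y_j^\flat$, where

$$Y_j^\sharp=(p-\ell_0)(t_j)\,G_j+\lambda_j(tp-\ell_1)(t_j),\qquad Y_j^\flat=\ell_0(t_j)G_j+\lambda_j\ell_1(t_j).$$

Both $Y_j^\sharp$ and $h_j^lY_j^\sharp$ have null profiles. The filter bounds and $\|W^l\|_{\rm op}\le Cr$ give

$$\frac{\|Y^\flat\|^2}{k_l}\le\frac C{k_l}\sum_j\Bigl(\frac{\|G_j\|^2}{r^2}+\frac{\lambda_j^2}{r^4}\Bigr)\le\frac Cr(S_l+\chi Q_{l-1})\le\frac CrD_l+o(1/k). \tag{11}$$

By (2), (3) and Lemma 5.1, we also have the crude bounds $\|Y^\sharp\|\le C_r$ and $\|U^{l+1}\|\le C$.

*Step 2: cross terms.* Suppose $l<L$. Let $i$ index layer $l+1$, and write $W=W^{l+1}$ and $U=U^{l+1}$. Put $\Pi=(\phi')^2$ and define the seminorm

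$$\|X\|_*^2=\frac1{k_{l+1}}\sum_i\langle\Pi(z_i)X_i^2\rangle.$$

Then $Q_{l+1}=\|U+WY^\sharp+WY^\flat\|_*^2$. Expansion gives

$$k_{l+1}\|U+WY^\sharp\|_*^2=\sum_i\langle\Pi(z_i)U_i^2\rangle+\sum_{i,j}w_{ij}^2\langle\Pi(z_i)(Y_j^\sharp)^2\rangle+\mathcal R. \tag{12}$$

Here

$$\mathcal R=\sum_{i,j}w_{ij}\bigl\langle\Pi(z_i)Y_j^\sharp\,(X_{ij}+2\dot w_{ij}h_j)\bigr\rangle,\qquad X_{ij}=2(U_i-\dot w_{ij}h_j)+\sum_{j'\ne j}w_{ij'}Y_{j'}^\sharp.$$

The function $X_{ij}$ is a linear combination of functions that do not depend on $g_j^l$. The function $z_{ij}=z_i-w_{ij}h_j$ does not depend on $g_j^l$ either.

In the term containing $X_{ij}$, substitute

$$\Pi(z_i)=\Pi(z_{ij})+w_{ij}h_j\Pi'(z_{ij})+O(w_{ij}^2).$$

In the term containing $\dot w_{ij}h_j$, substitute $\Pi(z_i)=\Pi(z_{ij})+O(|w_{ij}|)$. Each main term pairs $Y_j^\sharp$ or $h_jY_j^\sharp$ with functions independent of $g_j^l$. Their sum is negligible by Lemma 3.3.

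Put $w_*=\max|w_{ij}|$. The remainders sum to at most

$$C\sum_{i,j}\|Y_j^\sharp\|\bigl(w_*^3\|X_{ij}\|+w_*^2|\dot w_{ij}|\bigr)\le C_r\bigl(w_*^3k+w_*^2\sqrt k\bigr)=o(1).$$

We used Cauchy–Schwarz, the bound on $w_*$ in (3), and the estimates $\sum_{i,j}\|Y_j^\sharp\|^2\le C_rk$ and $\sum_{i,j}\|X_{ij}\|^2\le C_rk$. Hence $\mathcal R=o(1)$.

*Step 3: diagonal terms.* By Proposition 5.2, the first sum in (12) is $k_{l+1}S_{l+1}+o(1)$. For the second, define

$$\Gamma_j(x)=\frac{k_l}{k_{l+1}}\sum_iw_{ij}^2\Pi(z_i)=\frac{r^2}{qk_{l+1}}\sum_ig_{ij}^2\,p(g_i\cdot y^l)^2.$$

Given $y^l$, this is an average of iid sub-exponential variables. Since $|y_j^l|=O(k^{-1/2})$, Lemmas 3.1 and 3.2 show that its mean is $\chi+o(1)$, outside an event of superpolynomially small probability. Bernstein's and Markov's inequalities now give, with high probability,

$$\max_j|\Gamma_j(x)-\chi|=o(1) \tag{13}$$

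outside a set of inputs of superpolynomially small measure. That set contributes negligibly. Therefore

$$\|U+WY^\sharp\|_*^2=S_{l+1}+\chi\,\frac{\|Y^\sharp\|^2}{k_l}+o(1/k). \tag{14}$$

*Step 4: closing the induction.* The square $(WY^\flat)_i^2$ is a linear combination of functions independent of $g_i^{l+1}$. Since $p^2-\ell_2$ is null, Lemma 3.3 lets us replace its weight $\Pi(z_i)=p(t_i)^2$ by $\ell_2(t_i)$. By (11),

$$\|WY^\flat\|_*^2\le\frac Cr\,\|W\|_{\rm op}^2\frac{\|Y^\flat\|^2}{k_{l+1}}+o(1/k)\le\frac Cr\,\chi D_l+o(1/k). \tag{15}$$

By (10) and (11), $\|Y^\sharp\|/\sqrt{k_l}$ differs from $\sqrt{D_l}$ by at most $Cr^{-1/2}\sqrt{D_l}+o(k^{-1/2})$. Insert this in (14) and use (15) with the triangle inequality. This proves (10) for $l+1$.

Because $D\succeq(c_r/k)I$, the additive error at layer $L$ can be absorbed by increasing $C$. Thus (8) holds.

*Step 5: the readout.* Apply Step 1 at layer $L$ and put $T=\sum_ja_jY_j^\sharp$. We have

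$$\dot f=\dot b^{L+1}+\sum_j\bigl(\dot a_jh_j^L+a_jY_j^L\bigr).$$

By Lemma 3.3, $Y_j^\sharp$ pairs negligibly with constants, with $h_j^L$, and with the terms belonging to other units. Up to negligible errors,

$$\|\dot f\|^2\ge2\langle\dot fT\rangle-\|T\|^2=\frac1{k_L}\sum_j\bigl(2\langle Y_j^LY_j^\sharp\rangle-\|Y_j^\sharp\|^2\bigr)=Q_L-\frac{\|Y^\flat\|^2}{k_L}.$$

By (10) and (11), the right side is at least $(1-Cr^{-1/2})D_L-o(1/k)$. For $|\dot\theta|=1$, Theorem 4.1 bounds the last error by $o(1)\|\dot f\|^2$. This proves (9). $\square$

The error in (8) does not vanish with width, and changing the blocks cannot remove it.

**Proposition 6.2 (sharpness).** *Under the hypotheses of Theorem 6.1, let $L\ge2$. With high probability, the following holds. If $D'\succeq0$ is block diagonal with respect to layers, and in particular if it is unit-wise, then*

$$(1-\delta)D'\preceq H\preceq(1+\delta)D'\quad\Longrightarrow\quad\delta\ge\frac{\mathbb Ep(Z)}{\sqrt\alpha}-o(1)\ge cr^{-1/2}.$$

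*Proof.* Consider the two perturbations $\dot b^{L-1}=\mathbf e_1$ and $\dot b^L=W^L\mathbf e_1$. They give $\dot z_i^L=w_{i1}^Lp(t_1^{L-1})$ and $\dot z_i^L=w_{i1}^L$, respectively. By (13) and Lemmas 3.1 and 3.2, their Gram matrix under $H$ is

$$\frac{\chi}{k_{L-1}}\begin{pmatrix}\alpha&\mathbb Ep(Z)\\ \mathbb Ep(Z)&1\end{pmatrix}+o(1/k).$$

Normalize them to $H$-unit vectors $u,v$. Their inner product is $\gamma=\mathbb Ep(Z)/\sqrt\alpha+o(1)$.

The form $D'$ takes equal values at $u+v$ and $u-v$. If $\delta<1$, it follows that $(1+\gamma)/(1-\gamma)\le(1+\delta)/(1-\delta)$, so $\delta\ge\gamma$. Finally, $\mathbb Ep(Z)\asymp1/r$. $\square$

There is no upper bound matching (9). The perturbation $\dot b^L=a$ has $\langle\dot f\rangle\to\mathbb Ep(Z)>0$, whereas its $D$-form is $\alpha/k_L$. Corollary 7.2 shows that such directions have little effect on average.

## 7 What the law implies

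Throughout this section we keep the hypotheses of Theorem 6.1. Let $r_0=r_0(L,A)$ be sufficiently large.

### 7.1 Conditioning and descent

**Corollary 7.1 (the saturated spectrum).** *For fixed $r\ge r_0$, the following hold with high probability.*

*(a) Form a list to which each layer $l\le L$ contributes $k_l$ copies of $r^{L-l-3}$ and $k_lk_{l-1}$ copies of $r^{L-l-1}$. The ordered eigenvalues of $kH$ agree with the ordered list within a factor $C$. In particular, the condition number of $H$ has order $r^{L+1}$.*

*(b) The full Fisher matrix satisfies*

$$\Bigl|\frac{k_L\lambda_{\min}(F)}{\beta}-1\Bigr|\le Cr^{-1/2}.$$

*Proof.* Part (a) follows from (6)–(8), Lemma 5.1 and the min–max principle.

For (b), write a perturbation of one unit as $u=\lambda(w_j^l,0)/r+v$, corresponding to $U=\lambda t+V$. We have $|w_j^l|/r=1+O(1/r)$ and $|v|\le C\|V\|$. Cauchy–Schwarz gives

$$|u|^2\le\Bigl(\frac{1+C/r}{\beta}+\frac C\alpha\Bigr)u^\top\Lambda_j^lu.$$

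Since $\chi\ge A$ for $r\ge r_0$, this implies $\lambda_{\min}(D)\ge(1-C/r)\beta/k_L$.

Now let $|\dot\theta|=1$. By (9), the hidden part of $\dot\theta$ has squared norm at most $(1+Cr^{-1/2})(k_L/\beta)\|\dot f\|^2$. By (4), $|\dot a|^2\le C_r\|\dot f\|^2+o(1)$. Finally, $|\dot b^{L+1}|\le\|\dot f\|+\|Y^L\|$, and (8)–(9) give $\|Y^L\|^2\le Ck_L\|\dot f\|^2$. Summing these estimates proves the lower bound.

For the upper bound, take $\dot w_1^L=w_1^L/r$ and set all other components to zero. Proposition 5.2 gives $\|\dot f\|^2=(\beta+o(1))/k_L$. $\square$

Substituting (1) in (b) gives the constant in the abstract. For $L=1$, part (a) is the quadratic anisotropy law of [1]. Each further layer adds one power of $r$.

On the local quadratic with Hessian $H$, gradient descent with the best constant step therefore needs order $r^{L+1}$ iterations to halve the worst-case error. By (8), one unit-wise natural-gradient step, $I-D^{-1}H$, contracts the $D$-norm by the factor $Cr^{-1/2}$.

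### 7.2 Estimation

For $n$ observations of $f$ with Gaussian noise of variance $\nu^2$, the Cramér–Rao matrix is $\nu^2F^{-1}/n$. Let $(F^{-1})_h$ be the hidden block of $F^{-1}$. It accounts for all the other unknown parameters, including the readout.

**Corollary 7.2 (the inverse is unit-wise).** *For fixed $r\ge r_0$, with high probability,*

$$(F^{-1})_h\preceq(1+Cr^{-1/2})D^{-1},\qquad \frac1{P_h}\bigl\|D^{1/2}(F^{-1})_hD^{1/2}-I\bigr\|_1\le Cr^{-1/2},$$

*where $\|\cdot\|_1$ is the trace norm.*

*Proof.* Let $F_h$ be the hidden block of $F$, and let $F_{\rm eff}=((F^{-1})_h)^{-1}$ be the Schur complement. Minimizing over readout perturbations in (9) gives

$$(1-\varepsilon)D\preceq F_{\rm eff}\preceq F_h.$$

This proves the first claim.

Next, $\operatorname{tr}(D^{-1}F_h)=a^\top Va$, where $V=\langle JD^{-1}J^\top\rangle$ is independent of $a$. The mean over $a$ is $\operatorname{tr}(D^{-1}H)\le(1+\varepsilon)P_h$.

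By (2) and (3),

$$\|J(x)\|_{\rm op}^2\le C_r(k+|x|^2), \tag{16}$$

so $\|V\|_{\rm op}\le C_rk^2$. The variance over $a$ is at most $2|V|^2/k_L^2\le C_rk^3=o(P_h^2)$.

Hence, with high probability, the eigenvalues $\mu_i$ of $D^{-1/2}F_{\rm eff}D^{-1/2}$ are at least $1-\varepsilon$ and have mean at most $1+2\varepsilon$. The mean of $|\mu_i-1|$ is then at most $4\varepsilon$. For $\varepsilon\le1/2$, we have $|\mu_i^{-1}-1|\le2|\mu_i-1|$. $\square$

### 7.3 Finite-sample resolution

Let $\widehat F_n=n^{-1}\sum_{i\le n}\nabla_\theta f(x_i)\nabla_\theta f(x_i)^\top$ for independent inputs $x_i$.

**Corollary 7.3 (nearly minimal sample size).** *For fixed $r\ge1$, if $n/(P\log P)\to\infty$, then*

$$\|F^{-1/2}\widehat F_nF^{-1/2}-I\|_{\rm op}\longrightarrow0\quad\text{in probability}.$$

*For $n<P$, the matrix $\widehat F_n$ is singular.*

*Proof.* Condition on the weights. The vectors $v_i=F^{-1/2}\nabla_\theta f(x_i)$ have second moment $I$. By (16) and Theorem 4.1, they satisfy $|v_i|^2\le C_rk(k+|x_i|^2)$.

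Rudelson's inequality [18] bounds the expectation of the displayed norm by $C(\sqrt\Delta+\Delta)$, where

$$\Delta=\frac{\log P}{n}\,\mathbb E\max_i|v_i|^2\le C_r\frac{k(k+\log n)\log P}{n}.$$

Since $P\asymp k^2$, we have $\Delta\to0$. The last assertion follows by counting rank. $\square$

## 8 Relation to prior work

Table 1 separates the new statements from their closest predecessors.

| Prior result | Result here | Difference |
|---|---|---|
| One-neuron spectrum and saturation constants [1, 2] | Theorem 6.1, Corollary 7.1 | all parameters of a deep random network; the scalar constants are not new |
| Entrywise unit-wise structure in random deep networks [2] | Theorem 6.1, Proposition 6.2, Corollary 7.2 | Löwner and inverse bounds, and a sharp obstruction at finite gain |
| Fisher eigenvalue statistics [3] and the one-hidden-layer limiting spectrum [4] | Theorem 4.1 | the least eigenvalue, at any fixed depth |
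| Qualitative regularity and identifiability [5, 6, 7] | Theorems 4.1 and 4.2 | optimal or nearly optimal quantitative bounds; infinitesimal only |
| One-hidden-layer Hessian and tangent-feature bounds [8, 9] | Theorem 4.1 | simultaneous perturbations of all layers |
| Least eigenvalues of deep tangent kernels [10, 11] | Theorem 4.1, Corollary 7.3 | the $P\times P$ parameter matrix in place of the $n\times n$ sample matrix |

*Table 1: Earlier results and the additions made here.*

Amari, Karakida and Oizumi [2] derived the unit-wise structure and the form of a single block by mean-field methods. The shape of $D$ follows their proposal. The factor $\chi$ is the standard propagation factor of random networks [12]. Unit-wise and layer-wise approximations also underlie practical natural-gradient methods [13, 14]. Our contribution is to determine the relative spectral error of the unit-wise approximation in this model.

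Eriksson [1] supplies the one-neuron constants and their elliptical form. For a single Bernoulli neuron, Chen and Mazumdar [19] show that the radial scale governs minimax estimation of the gain.

Fukumizu [5] characterized nonsingularity of the Fisher matrix for one hidden sigmoid layer. Bioli, Gonnella, Marcati and Pichi [7] study the manifold formed by irreducible shallow networks. Fefferman [6] proved generic identifiability of deep sigmoid networks. We know of no earlier lower bound, polynomial in width, for the entire Fisher matrix of a sigmoid network of arbitrary fixed depth.

Near-orthogonality of the high-degree parts of random ridge functions is a known tool; see in particular Ghorbani, Mei, Misiakiewicz and Montanari [9]. Hermite expansions are also used in [10]. We apply this idea against the whole tangent space of the lower layers, and choose filters that separate $1$, $\phi$ and $\phi'$. This makes the induction through depth possible. The perturbation model of Theorem 4.2 is that of smoothed analysis [20].

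## 9 Limitations and next theorem

Depth and gain are fixed while width grows. We do not track the dependence of the constants on depth, or how large the width must be for a given gain.

Biases are free parameters but are evaluated at zero. This keeps the features centered, which the proofs use. The saturation law requires Gaussian input and comparable widths. Theorem 4.2 concerns perturbed weights and gives no bound at the unperturbed network. The empirical result holds at one parameter value, and the Cramér–Rao statement is not a finite-sample estimator guarantee.

The main open problem is global. Theorem 4.1 shows that every infinitesimal parameter change moves a random deep network by an inverse-polynomial amount. It does not exclude a distant parameter vector that computes almost the same function. Excluding such vectors up to permutations and signs, at inverse-polynomial accuracy, would give a quantitative form of Fefferman's theorem. The decoupling argument does not apply directly, because an arbitrary competing network need not lie in a small function space fixed in advance.
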